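# The Rate of Cube Shaped Lattices under Lattice Decoding at High SNR

Claude

*Autonomous unpublished manuscript*

## Abstract

A lattice decoder ignores the shaping region of the code. The usual rule for its rate is Poltyrev's capacity plus the normalized log volume of the region, and for cube shaped lattices this rule has been conjectured to be optimal. We show that it is exceeded at every signal to noise ratio, over the AWGN channel and over the MIMO Rayleigh fast fading channel with receiver channel knowledge.

We then determine the leading term of the excess at high SNR, with a converse that holds for all lattices. For cube side $a$ and noise variance $\sigma^2$, it is $2\pi\sigma/(a\sqrt{\ln(a/\sigma)})$ nats in the real AWGN channel. It is $4\sqrt2\,\pi t\sigma/(a\ln(a/\sigma))$ in the $t\times r$ Rayleigh channel with $t\le r$.

For shaping by a product density over the AWGN channel, we give a necessary and a sufficient Fourier condition for the rule to be exact. Their Gaussian decay rates match. In particular, for a cube smoothed by a Gaussian of variance $s$, the rule fails for every side when $s<2\sigma^2$, and is exact for all large sides when $s>2\sigma^2$.

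## 1 Introduction

Coded modulation is usually designed in two steps. One first chooses a lattice, and then keeps the points that fall in a shaping region. A *lattice decoder* preserves this separation at the receiver, by returning the nearest point of the whole lattice.

Poltyrev [1] found the highest normalized log density $\delta^*$ at which such a decoder can be reliable over the additive white Gaussian noise (AWGN) channel. Vituri [2] found it for full dimensional transmission over ergodic fading channels. Averaging over the translates of a good lattice, as in Loeliger [3], achieves the rate

$$\delta^*+\frac1n\ln \mathrm{Vol}(\text{shaping region}).\tag{1.1}$$

We call (1.1) the *volume rule*. It is the link between infinite constellations and finite codes.

Poltyrev's converse does not show that the rule is optimal. It limits the density of a lattice on average over the whole space, while the rate counts points in one bounded region. Loeliger conjectured optimality under a power constraint. In [2, Section 5.7] the conjecture appears for cube shaped lattices over multiple input multiple output (MIMO) fading channels.

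In this paper we show that the conjecture for cubes is false at every SNR, and we find the leading correction at high SNR. The source of the gain is elementary. An interval of length $a$ holds $a/d+1$ points of a grid of spacing $d$, which adds about $d/a$ nats. In return, the noise does not completely smooth out the grid, which costs about $e^{-4\pi^2\sigma^2/d^2}$ nats in the AWGN channel. Balancing the two gives $d\approx2\pi\sigma/\sqrt{\ln(a/\sigma)}$.

The main work is to prove that no lattice, in any dimension, has a larger leading term. The tool is a dimension free inequality that bounds a sum over the dual lattice by the entropy of the noise modulo the lattice (Theorem 4.2). Its Gaussian exponent is sharp, and this fixes the constant of the correction. The same inequality gives exact capacities for sufficiently smooth shaping.

Sections 2 and 3 give definitions and earlier results. Section 4 treats the cube, Section 5 treats general shaping, and Section 6 concludes. The lemmas are proved in the appendices.

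## 2 Basic Definitions

### 2.1 Notation

The norm of a matrix is its operator norm. We write $\hat f(y)=\int f(x)e^{-2\pi i\langle x,y\rangle}dx$ and $\operatorname{sinc}x=\sin(\pi x)/(\pi x)$. For a positive definite matrix $S$, let $g_S(y)=e^{-2\pi^2y^TSy}$. For a number $b>0$, let $g_b=g_{bI}$.

A full rank lattice $\Lambda$ has cell volume $v(\Lambda)$ and dual $\Lambda^*$. If $f\ge0$ is continuous and integrable, then for every shift $x_0$,

$$\sum_{x\in\Lambda+x_0}f(x)\le\frac1{v(\Lambda)}\sum_{y\in\Lambda^*}|\hat f(y)|.\tag{2.1}$$

Poisson summation gives this for almost every $x_0$. Lower semicontinuity of the left side extends it to all $x_0$.

### 2.2 Channel Model

In real form the channel is

$$\mathbf y_i=\mathbf H_i\mathbf x_i+\mathbf z_i,\qquad \mathbf x_i\in\mathbb R^k,\quad i=1,\dots,n.$$

The matrices $\mathbf H_i$ are i.i.d. and known to the receiver. The noise is independent of them and has i.i.d. $N(0,\sigma^2)$ entries. When $\mathbf H$ has full column rank almost surely, put

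$$\Sigma=\sigma^2(\mathbf H^T\mathbf H)^{-1},\qquad \delta^*=-\tfrac12E\ln\det(2\pi e\Sigma),\qquad \Psi(y)=E\,e^{-4\pi^2y^T\Sigma y}.$$

**Definition 2.1** (Regular channel). Such a channel is *regular*, with parameters $\kappa>0$ and $0<\alpha\le2$, if:

1. $\Pr\{\|\Sigma\|>x\}=O(1/x)$, and $\|\Sigma^{-1}\|$ has finite moments of all orders.
2. For some $K<\infty$, both $\Psi(y)$ and
$$\Psi_K(y)=E\{e^{-4\pi^2y^T\Sigma y}1_{\{\|\Sigma\|\le K\}}\}$$
equal $\exp(-(\kappa+o(1))\|y\|^\alpha)$ as $\|y\|\to\infty$.

The real AWGN channel is regular with $k=1$, $\alpha=2$ and $\kappa=4\pi^2\sigma^2$.

The $t\times r$ Rayleigh channel has $t$ complex inputs, $r$ complex outputs, i.i.d. $CN(0,1)$ gains and $CN(0,\sigma^2)$ noise. Its noise variance per real dimension is therefore $\sigma^2/2$.

**Lemma 2.2** (Rayleigh fading). For $t\le r$ the Rayleigh channel is regular with $k=2t$, $\alpha=1$ and $\kappa=2\sqrt2\,\pi\sigma$.

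*Proof.* See Appendix A. ∎

### 2.3 Shaped Lattices

Let $\Omega_n\subset\mathbb R^{nk}$ be bounded shaping regions. A code is a set $(\Lambda+x_0)\cap\Omega_n$, where $\Lambda$ is a lattice of any rank. Its rate is $\frac1n\ln$ of its size.

The lattice decoder minimizes $\|\mathbf y-\mathbf H^nx\|$ over all $x\in\Lambda+x_0$, where $\mathbf H^n=\operatorname{diag}(\mathbf H_1,\dots,\mathbf H_n)$. Its error probability is

$$P_e(\Lambda)=\Pr\{\|\mathbf z-\mathbf H^n\lambda\|\le\|\mathbf z\|\text{ for some }\lambda\in\Lambda\setminus\{0\}\}.$$

Let $R^*(n,\epsilon)$ be the supremum of the rates with $P_e\le\epsilon$. Define

$$C=\lim_{\epsilon\to0}\liminf_{n\to\infty}R^*(n,\epsilon),\qquad C^+=\lim_{\epsilon\to1}\limsup_{n\to\infty}R^*(n,\epsilon).$$

Thus $C\le C^+$, and an upper bound on $C^+$ is a strong converse. For the cubes $[-a/2,a/2]^{nk}$ we write $C(a)$ and $C^+(a)$.

In a converse for a regular channel we may assume that $\Lambda$ has full rank. Indeed, adjoin to $\Lambda$ an orthogonal basis of its orthogonal complement, with vectors of length $m$. The code can only grow. Every new point has norm at least $m$, so the error probability tends to $P_e(\Lambda)$ as $m\to\infty$.

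### 2.4 Gaussian Noise Modulo a Lattice

Let $L\subset\mathbb R^N$ have full rank and let $Z\sim N(0,I_N)$. Denote by $F$ the density of $Z\bmod L$ with respect to the uniform probability on $\mathbb R^N/L$. Put

$$\iota_L(z)=\ln\sum_{\lambda\in L}e^{(\|z\|^2-\|z-\lambda\|^2)/2},\qquad D(L)=\int F\ln F.$$

Since $F(z)=v(L)(2\pi)^{-N/2}e^{-\|z\|^2/2+\iota_L(z)}$,

$$D(L)=\ln v(L)-\tfrac N2\ln(2\pi e)+E\,\iota_L(Z).\tag{2.2}$$

Jensen's inequality and Parseval's identity give

$$D(L)\le\ln\int F^2=\ln\sum_{y\in L^*}e^{-4\pi^2\|y\|^2}.\tag{2.3}$$

Given the fading, lattice decoding of $\Lambda$ is nearest point decoding of $\Lambda_H=\operatorname{diag}(\Sigma_i^{-1/2})\Lambda$ in standard Gaussian noise $Z$. By (2.2),

$$D(\Lambda_H)=\ln v(\Lambda)-\tfrac12\sum_{i=1}^n\ln\det(2\pi e\Sigma_i)+E\{\iota_{\Lambda_H}(Z)\mid\mathbf H^n\}.\tag{2.4}$$

## 3 Previous Results

### 3.1 Rates of Lattice Decoding

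The finite length behavior of the optimal density was found by Ingber, Zamir and Feder [4] for AWGN, and by Vituri [2] for fading. Under a power constraint the volume rule gives $\frac12\ln\mathrm{SNR}$. Erez and Zamir [5] reached the Shannon capacity by scaling the channel output before decoding. That changes the decoder, so it does not decide Loeliger's conjecture. The history is reviewed in [6].

The quantity $D(L)$ is the capacity of the mod-$L$ channel of Forney, Trott and Chung [7]. Our direct part is the standard random sublattice argument of [3], [7], applied with a well chosen translate.

### 3.2 Bounds on the Number of Lattice Points

The closest published converse tool that we know is due to Chung, Dadush, Liu and Peikert [8] (see also [9, Lemma 6]). In the AWGN channel, $P_e(\Lambda)\le\epsilon$ implies

$$\sum_{\lambda\in\Lambda}e^{-\|\lambda\|^2/2\sigma^2}\le\frac1{1-\epsilon}.$$

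As a bound on the rate, this exceeds the volume rule by half a nat per dimension. Dadush and Regev [10] discuss the related problem of comparing weak and strong uniformity of a Gaussian modulo a lattice.

Our converse uses three existing ideas. Reverse hypercontractivity [11] was applied to coding converses by Liu, van Handel and Verdú [12]. The block by block replacement in Lemma 4.5 follows the idea of Samorodnitsky's comparison of noise with erasures on the binary cube [13]. Finally, we count points with Selberg's majorant.

**Theorem 3.1** (Selberg; see [14]). For every interval $I$ of length $a$ and every $B>0$, there is a continuous integrable function $f\ge1_I$ with $\int f=a+1/B$ and $\hat f(y)=0$ for $|y|\ge B$.

## 4 Cube Shaped Lattices in Fast Fading Channels

### 4.1 Main Result

**Theorem 4.1.** Consider a regular channel with parameters $\kappa,\alpha$.

1. For every $a>0$, $\;C(a)>\delta^*+k\ln a$.
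2. As $a\to\infty$, both $C(a)$ and $C^+(a)$ equal
$$\delta^*+k\ln a+\frac{k+o(1)}{a}\left(\frac{\kappa}{\ln a}\right)^{1/\alpha}.$$

Section 4.2 proves the upper bound on $C^+$, and Section 4.3 proves the lower bounds on $C$.

### 4.2 Converse Part

By (2.1), counting codewords reduces to bounding a sum over the dual lattice. We first bound such a sum for white noise, then average over the fading, and finally insert Selberg's majorant.

#### 4.2.1 The Dual Lattice Bound

**Theorem 4.2** (Dual lattice bound). There is an absolute constant $C_0$ with the following property. For $0<\eta\le1$ let

$$\varphi_\eta(y)=\left(\frac{e^{-2\pi^2y^2}}{1+C_0y^2/\eta}\right)^{2+\eta}.$$

Then for every $N$ and every full rank lattice $L\subset\mathbb R^N$,

$$\ln\sum_{y\in L^*}\prod_{j=1}^N\varphi_\eta(y_j)\le D(L).$$

This is nearly the reverse of (2.3). Taking $L=d\mathbb Z$ with $d\to0$ in (2.3) shows that $2+\eta$ cannot be replaced by any number below $2$.

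The proof adds Laplace noise. Such noise smooths enough to give the next lemma, but its Fourier transform decays only polynomially.

**Lemma 4.3** (Laplace smoothing). For a suitable absolute constant $C_0$, let $0<\eta\le1$, $\beta=1/(1+\eta)$ and $4\pi^2\ell^2=C_0/\eta$. Let $U\in\mathbb R^N$ be independent of $Z$, with i.i.d. entries of density $e^{-|u|/\ell}/(2\ell)$. For every measurable $G$ bounded between two positive constants,

$$\frac1\beta\ln E\,G(Z+U)^\beta\le E\ln E\{G(Z+U)\mid Z\}.$$

*Proof.* See Appendix B. ∎

*Proof of Theorem 4.2.* Let $U'$ be an independent copy of $U$. Let $F,F_1,F_2$ be the densities of $Z$, $Z+U$ and $Z+U+U'$ modulo $L$. They are continuous and positive. Since $U$ is symmetric, $E\{F_1(Z+U)\mid Z\}=F_2(Z)$.

Apply Lemma 4.3 to $G=F_1$ and use the nonnegativity of relative entropy:

$$\frac1\beta\ln\int F_1^{1+\beta}\le\int F\ln F_2\le\int F\ln F=D(L).$$

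The exponent conjugate to $1+\beta$ is $2+\eta$, and $(2+\eta)/(1+\beta)=1/\beta$. The Hausdorff–Young inequality on $\mathbb R^N/L$ therefore gives

$$\sum_{y\in L^*}|\hat F_1(y)|^{2+\eta}\le\Big(\int F_1^{1+\beta}\Big)^{1/\beta}.$$

The Fourier coefficients are $\hat F_1(y)=\prod_je^{-2\pi^2y_j^2}/(1+4\pi^2\ell^2y_j^2)$, which proves the theorem. ∎

The next lemma controls the last term of (2.2) for a decodable lattice.

**Lemma 4.4** (Decodable lattices). If $Z$ falls in the Voronoi cell of $L\subset\mathbb R^N$ with probability at least $p$, then

$$E\,\iota_L(Z)\le\ln(2/p)+\sqrt{2N/p}.$$

*Proof.* See Appendix C. ∎

#### 4.2.2 Averaging over the Fading

Fix a full rank lattice $\Lambda\subset\mathbb R^{nk}$. Split vectors into blocks $y=(y_1,\dots,y_n)$ with $y_i\in\mathbb R^k$, and define

$$\Theta(f_1,\dots,f_n)=\ln\sum_{y\in\Lambda^*}\prod_{i=1}^nf_i(y_i).$$

The following lemma replaces random Gaussian weights by one fixed weight. The fixed weight retains the contribution of rare, strong channel gains.

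**Lemma 4.5** (Fading average). Let $S,S_1,\dots,S_n$ be i.i.d. positive definite $k\times k$ matrices, with $\ln\|S\|$ and $\ln\|S^{-1}\|$ square integrable. Then

$$\operatorname{Var}\Theta(g_{S_1},\dots,g_{S_n})=O(n)$$

uniformly in $\Lambda$. Suppose also that $0<b\le\tau$ satisfy

$$\Pr\{\|S\|\le b\}\ge\tfrac12,\qquad E\{\|S\|1_{\{\|S\|\le\tau\}}\}\le\tfrac b4.\tag{4.1}$$

Define

$$\rho=\tfrac12\det(S/b)^{1/2}1_{\{\|S\|\le b\}},\qquad \chi=E\{(1-\rho)g_b+\rho g_S\},\qquad \zeta=\tfrac k2E\Big\{\ln\frac{\|S\|}{b}\,1_{\{\|S\|>\tau\}}\Big\}.$$

Then

$$\Theta(\chi,\dots,\chi)\le E\,\Theta(g_{S_1},\dots,g_{S_n})+n\zeta.$$

*Proof.* See Appendix D. ∎

#### 4.2.3 Proof of Converse Part

Fix $0<\eta<\frac12$ and $\epsilon<1$. Let $\Lambda$ have full rank and $P_e(\Lambda)\le\epsilon$. Constants below may depend on $\eta$ and the channel. Those in $O(\sqrt n)$ may also depend on $\epsilon$. None depends on $\Lambda$.

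**Step 1: a bound for random Gaussian weights.** Let $\Gamma$ be a gamma variable of shape $2+\eta$, and put

$$T'=2+\eta+\frac{C_0}{2\pi^2\eta}\Gamma .$$

Then $\varphi_\eta(y)=E\,e^{-2\pi^2T'y^2}$. Let $T$ be the maximum of $k$ independent copies of $T'$, so that

$$\prod_{j=1}^k\varphi_\eta(u_j)\ge E\,e^{-2\pi^2T\|u\|^2}.$$

The variable $T$ is at least $2$, has all moments, and satisfies $\Pr\{T\le2+2\eta\}>0$.

Take i.i.d. copies $T_i$, independent of the fading, and set $S_i=T_i\Sigma_i$. The dual of $\Lambda_H$ is $\operatorname{diag}(\Sigma_i^{1/2})\Lambda^*$. Theorem 4.2 and Jensen's inequality give

$$E\{\Theta(g_{S_1},\dots,g_{S_n})\mid\mathbf H^n\}\le D(\Lambda_H).\tag{4.2}$$

Let $p=(1-\epsilon)/2$. With probability at least $p$, the fading is such that decoding succeeds with conditional probability at least $p$. For such fading, Lemma 4.4 shows that the last term of (2.4) is $O(\sqrt n)$.

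The left side of (4.2) and the sum in (2.4) both have variance $O(n)$. By Chebyshev's inequality, one of these fading realizations keeps both within $O(\sqrt n)$ of their means. Hence

$$E\,\Theta(g_{S_1},\dots,g_{S_n})\le\ln v(\Lambda)+n\delta^*+O(\sqrt n).$$

We have $\Pr\{\|S\|>x\}=O(1/x)$. So for large $a$, (4.1) holds with $\tau=a^2$ and with $b$ a large constant multiple of $\ln a$. Also $\zeta=O(a^{-2}\ln a)$. Lemma 4.5 now gives

$$\Theta(\chi,\dots,\chi)\le\ln v(\Lambda)+n(\delta^*+\zeta)+O(\sqrt n).\tag{4.3}$$

**Step 2: the majorant.** Define $B$ by $\kappa B^\alpha=(1-2\eta)\ln a$. Let $f$ be the function of Theorem 3.1 for $[-a/2,a/2]$, and let $u=|\hat f|/\hat f(0)$. We claim that for all large $a$,

$$\prod_{j=1}^ku(y_j)\le\chi(y)\qquad\text{for every }y\in\mathbb R^k.\tag{4.4}$$

The function $f-1_{[-a/2,a/2]}$ is nonnegative with integral $1/B$. Therefore

$$u(y)\le(1-\theta)|\operatorname{sinc}(ay)|+\theta,\qquad \theta=\frac1{aB+1}\le\frac1a.$$

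Put $y_0=1/(6\sqrt b)$. For large $a$ there are three ranges.

- If $|y|\le1/a$, then $|\operatorname{sinc}(ay)|\le1-a^2y^2$. So $u(y)\le e^{-a^2y^2/2}\le g_b(y)$.
- If $1/a<|y|\le y_0$, then $u(y)\le1/\pi+\theta\le\frac12\le g_b(y)$.
- If $|y|>y_0$, then $u(y)\le3\sqrt b/a$. Moreover $u(y)=0$ when $|y|\ge B$.

To prove (4.4) we may assume that all $|y_j|<B$. Let $J$ be the number of coordinates with $|y_j|>y_0$.

If $J=0$, the product is at most $g_b(y)$. This is at most $\chi(y)$, because $g_S\ge g_b$ whenever $\rho>0$.

If $J\ge1$, the product is at most $(3\sqrt b/a)^J=a^{-J+o(1)}$, and $\|y\|^2\le JB^2+k$. The function $\Psi_K$ decreases along rays, and $\alpha\le2$. Hence, uniformly in such $y$,

$$\Psi_K\big(\sqrt{1+\eta}\,y\big)\ge a^{-(1+o(1))(1+\eta)(1-2\eta)J}\ge a^{-(1-\eta)J}.$$

Consider the event that $T\le2+2\eta$, $\|\Sigma\|\le K$ and $\|\Sigma^{-1}\|\le a^{\eta/k}$. On it, for large $a$,

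$$\|S\|\le b,\qquad \rho\ge\tfrac12a^{-\eta/2}b^{-k/2},\qquad g_S(y)\ge e^{-4\pi^2(1+\eta)y^T\Sigma y}.$$

It follows that

$$\chi(y)\ge\tfrac12\Pr\{T\le2+2\eta\}\,a^{-\eta/2}b^{-k/2}\Big(a^{-(1-\eta)J}-\Pr\{\|\Sigma^{-1}\|>a^{\eta/k}\}\Big).$$

The last probability decays faster than every power of $a$. So $\chi(y)\ge a^{-J+\eta/2-o(1)}$, and (4.4) follows.

**Step 3: counting.** Let $M$ be the number of points of any translate of $\Lambda$ in the cube. Apply (2.1) to the product of $nk$ copies of $f$, and use (4.4):

$$\ln M\le nk\ln(a+1/B)-\ln v(\Lambda)+\Theta(\chi,\dots,\chi).$$

The cell volume cancels against (4.3). Letting $n\to\infty$ gives

$$C^+(a)\le\delta^*+k\ln a+\frac ka\left(\frac{\kappa}{(1-2\eta)\ln a}\right)^{1/\alpha}+O\Big(\frac{\ln a}{a^2}\Big).$$

Since $\eta$ is arbitrary, the converse part is proved. ∎

### 4.3 Direct Part

#### 4.3.1 The Sublattice Bound

For $d>0$ let

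$$D_d=\ln\sum_{j\in\mathbb Z^k}\Psi(j/d).$$

In a regular channel $D_d$ is finite, and

$$D_d\le\exp\big(-(\kappa-o(1))d^{-\alpha}\big)\qquad(d\to0).\tag{4.5}$$

**Theorem 4.6** (Sublattice bound). In a regular channel, suppose that some translate of $d\mathbb Z^{nk}$ has $M_n$ points in $\Omega_n$. Then

$$C\ge\delta^*-D_d+k\ln d+\liminf_{n\to\infty}\frac1n\ln M_n.$$

*Proof.* For the lattice $d\mathbb Z^{nk}$, the variable $\iota=\iota_{\Lambda_H}(Z)$ is a sum of $n$ i.i.d. nonnegative terms. By (2.3), (2.4) and Jensen's inequality, their mean $\mu$ satisfies

$$\mu\le D_d-k\ln d-\delta^*.$$

Fix $\xi>0$ and choose a prime $q$ between $e^{n(\mu+2\xi)}$ and twice that number. Draw $h$ uniformly from $\mathbb Z_q^{nk}$, and let

$$\Lambda=\{dx:\ x\in\mathbb Z^{nk},\ \langle h,x\rangle\equiv0\bmod q\}.$$

Call $x\in\mathbb Z^{nk}\setminus\{0\}$ a *competitor* if $\|\mathbf z-d\mathbf H^nx\|\le\|\mathbf z\|$. There are at most $e^\iota$ competitors. For a competitor outside $q\mathbb Z^{nk}$, the probability that $dx\in\Lambda$ is $1/q$.

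A competitor inside $q\mathbb Z^{nk}$ forces $2\|Z_i\|\,\|\Sigma_i\|^{1/2}\ge dq$ in some block $i$. This has probability $O(n/q^2)$. Thus

$$E\,P_e(\Lambda)\le\Pr\{\iota>n(\mu+\xi)\}+e^{-n\xi}+O(n/q^2)\longrightarrow0.$$

Fix a lattice that is at least as good as the average. Its index in $d\mathbb Z^{nk}$ is at most $q$, so one of its translates has at least $M_n/q$ points in $\Omega_n$. Let $\xi\to0$. ∎

#### 4.3.2 Proof of Direct Part

Take $d=a/m$ with $m$ a positive integer. A suitable translate of the grid has $(m+1)^{nk}$ points in the cube. Theorem 4.6 gives

$$C(a)\ge\delta^*+k\ln a+k\ln(1+1/m)-D_{a/m}.\tag{4.6}$$

For fixed $a$, (4.5) shows that $D_{a/m}=o(1/m)$. This proves part 1.

For part 2 fix $\eta>0$ and take

$$m=\left\lceil a\big((1+\eta)\ln a/\kappa\big)^{1/\alpha}\right\rceil.$$

Then $D_{a/m}\le a^{-1-\eta/2}$ for large $a$, which is negligible compared with $1/m$. Substituting in (4.6) and letting $\eta\to0$ completes the proof of Theorem 4.1. ∎

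The theorem also holds for open cubes. A slightly smaller spacing moves all the points inside and does not increase $D_d$.

### 4.4 The AWGN Channel

**Corollary 4.7.** In the real AWGN channel $C(a)>\frac12\ln\frac{a^2}{2\pi e\sigma^2}$ for every $a$. As $a/\sigma\to\infty$,

$$C(a)=\frac12\ln\frac{a^2}{2\pi e\sigma^2}+\frac{(2\pi+o(1))\,\sigma}{a\sqrt{\ln(a/\sigma)}}.$$

The gain is appreciable at moderate SNR. For $a=10\sigma$ the volume rule gives $0.88$ nats, while (4.6) with $m=4$ gives more than $1.10$ nats.

The converse also separates lattice decoding from optimal decoding. A uniform input on $[-a/2,a/2]$ has mutual information

$$\delta^*+\ln a+\frac\sigma a\int-u(y)\ln u(y)\,dy,\qquad u(y)=Q(y-a/\sigma)-Q(y),$$

where $Q$ is the Gaussian tail function (see [2, Appendix F]). By Fatou's lemma the integral stays bounded away from zero as $a/\sigma\to\infty$. So for large $a/\sigma$, the Shannon capacity exceeds $C^+(a)$ by at least a constant times $\sigma/a$.

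### 4.5 The MIMO Rayleigh Channel

For $i\le r$, let $\delta^*(i,r)=E\ln\det\big(\mathbf H^\dagger\mathbf H/(\pi e\sigma^2)\big)$, where $\mathbf H$ is the gain matrix with $i$ transmit antennas. The rates proposed in [2] for the unit cube are these numbers.

**Corollary 4.8.** In the $t\times r$ Rayleigh channel, for all $t$, $r$ and $\sigma$,

$$C(1)>\max_{1\le i\le\min(t,r)}\delta^*(i,r).$$

If $t\le r$, then as $a/\sigma\to\infty$,

$$C(a)=E\ln\det\frac{a^2\,\mathbf H^\dagger\mathbf H}{\pi e\sigma^2}+\frac{(4\sqrt2\,\pi t+o(1))\,\sigma}{a\ln(a/\sigma)}.$$

*Proof.* For the first claim, switch off all but $i$ antennas and apply part 1 of Theorem 4.1. The second claim is part 2. Lemma 2.2 supplies regularity in both cases. ∎

## 5 General Shaping in the AWGN Channel

### 5.1 Main Result

Throughout this section the channel is real AWGN. A *shaping density* is a continuous probability density $w$ on $\mathbb R$ that vanishes at infinity and satisfies $\int w^\lambda<\infty$ for some $0<\lambda<1$. Define

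$$\Omega_n(c)=\Big\{x\in\mathbb R^n:\ -\sum_{i=1}^n\ln w(x_i)\le nc\Big\}.$$

The shaping region of $w$ is $\Omega_n(h(w))$, where $h$ is differential entropy. Its normalized log volume tends to $h(w)$. Let $C(w)$ and $C^+(w)$ be the corresponding capacities.

**Theorem 5.1.** Every shaping density satisfies $C(w)\ge\delta^*+h(w)$. Moreover:

1. If $|\hat w(y)|\le\varphi_\eta(\sigma y)$ for some $0<\eta\le1$ and all $y$, then
$$C(w)=C^+(w)=\delta^*+h(w).$$
2. If $|\hat w(y)|>2\sum_{j\ge1}e^{-4\pi^2\sigma^2j^2y^2}$ for some $y>0$, then
$$C(w)>\delta^*+h(w).$$

At high frequencies the dividing rate is $e^{-4\pi^2\sigma^2y^2}$, the squared Fourier transform of the noise.

### 5.2 Converse Part

Assume the condition of part 1. Let $\Lambda$ have full rank and $P_e(\Lambda)\le\epsilon$, and let $M$ be the size of the code. Every codeword satisfies $\prod_iw(x_i)\ge e^{-nh(w)}$. By (2.1) and Theorem 4.2,

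$$\ln M\le nh(w)-\ln v(\Lambda)+D(\Lambda/\sigma).$$

By (2.2) and Lemma 4.4, the right side is at most $n(h(w)+\delta^*)+O(\sqrt n)$. Hence $C^+(w)\le\delta^*+h(w)$. ∎

### 5.3 Direct Part

Write $C_c$ for the capacity with regions $\Omega_n(c)$, and put $h=h(w)$.

For $\lambda$ near $1$, let $w_\lambda$ be the density proportional to $w^\lambda$, and let $c(\lambda)=-\int w_\lambda\ln w$. This function is smooth and $c(1)=h$. Its derivative at $1$ is minus the variance of $\ln w$ under $w$, which is nonzero. The difference $c(\lambda)-h(w_\lambda)$ is the relative entropy of $w_\lambda$ with respect to $w$, so it is $O((\lambda-1)^2)$.

By the central limit theorem, $w_\lambda^{\otimes n}$ gives probability tending to $\frac12$ to the set

$$\Big\{nc(\lambda)-n^{2/3}\le-\sum_i\ln w(x_i)\le nc(\lambda)\Big\}.$$

On this set the density is at most $e^{-nh(w_\lambda)+o(n)}$. So $\mathrm{Vol}\,\Omega_n(c(\lambda))\ge e^{nh(w_\lambda)-o(n)}$.

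Some translate of $d\mathbb Z^n$ has at least $d^{-n}\mathrm{Vol}\,\Omega_n(c)$ points in $\Omega_n(c)$. Theorem 4.6 with $d\to0$ therefore gives

$$C_c\ge\delta^*+c-O((c-h)^2)\qquad\text{for $c$ near $h$}.\tag{5.1}$$

In particular $C(w)\ge\delta^*+h$, which completes part 1.

Now assume the condition of part 2 and put $d=1/y$. The condition says that $1+|\hat w(y)|>e^{D_d}$.

Average the periodic function $x_0\mapsto d\sum_jw(x_0+jd)$ against the probability weight $1+\cos(2\pi yx_0+\phi)$. For a suitable phase $\phi$ the result is $1+|\hat w(y)|$. Hence some translate of $d\mathbb Z$ contains a finite set $A$, on which $w>0$, such that

$$dW>e^{D_d},\qquad W=\sum_{x\in A}w(x).$$

Let $c_1$ be the mean of $-\ln w$ under the distribution $w/W$ on $A$. The entropy of this distribution is $c_1+\ln W$. Counting its typical sequences in Theorem 4.6 gives, for every $c_2>c_1$,

$$C_{c_2}\ge\delta^*+c_1+\ln(dW)-D_d.$$

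For $c_2$ close to $c_1$ we obtain $C_{c_2}\ge\delta^*+c_2+\Delta$ with $\Delta>0$.

Use this code on a fraction $\theta$ of the coordinates. On the rest, use the code of (5.1) at level $(h-\theta c_2)/(1-\theta)$. The product is a lattice code, its error probability is at most the sum of the two, and its average level is $h$. Thus

$$C(w)\ge\delta^*+h+\theta\Delta-O(\theta^2).$$

A small $\theta$ proves part 2. ∎

### 5.4 Rounded Cubes and $\ell_p$ Balls

**Corollary 5.2** (Rounded cubes). Let $w$ be the convolution of the uniform density on $[-a/2,a/2]$ with $N(0,s)$.

1. If $0<s<2\sigma^2$, then $C(w)>\delta^*+h(w)$ for every $a$.
2. If $s>2\sigma^2$, then $C(w)=C^+(w)=\delta^*+h(w)$ for all sufficiently large $a$.

*Proof.* Here $\hat w(y)=\operatorname{sinc}(ay)e^{-2\pi^2sy^2}$. If $s<2\sigma^2$, part 2 of Theorem 5.1 applies at $y=(j+\frac12)/a$ for large $j$.

If $s>2\sigma^2$, choose $\eta\in(0,1]$ with $(2+\eta)\sigma^2<s$. Then for some constants $c_3,c_4>0$ independent of $a$,

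$$e^{2\pi^2sy^2}\varphi_\eta(\sigma y)\ge\max(c_3,\,1-c_4y^2).$$

We have $|\operatorname{sinc}(ay)|\le1-a^2y^2$ for $|y|\le1/a$, and $|\operatorname{sinc}(ay)|\le1/(\pi a|y|)$ otherwise. For large $a$ these bounds lie below the right side, so part 1 of Theorem 5.1 applies. ∎

**Corollary 5.3** ($\ell_p$ balls). Let $w(x)\propto e^{-|x/a|^p}$ with $p>0$ and $p\ne2$. Then $C(w)>\delta^*+h(w)$ for all $a$ and $\sigma$.

*Proof.* Otherwise $\hat w$ has Gaussian decay by Theorem 5.1. Then $w$ extends to an entire function of order at most $2$. Analyticity at $0$ forces $p$ to be an even integer. In that case the order is $p$, so $p=2$. ∎

The exception is necessary, since a Gaussian density satisfies the condition of part 1 once its variance is large enough.

## 6 Summary and Conclusions

Under lattice decoding, cube shaping achieves more than Poltyrev's capacity plus the log volume at every SNR. For regular channels, which include AWGN and Rayleigh fading with $t\le r$, we found the leading term of the excess at high SNR. Random sublattices of an ordinary amplitude modulation grid attain it. For product shaping over the AWGN channel, the volume rule can be exact only if the Fourier transform of the shaping density decays as fast as the square of that of the noise. A slightly stronger condition is sufficient.

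We have not determined the exact value of $C(a)$ at finite $a$. The high SNR behavior for $t>r$ and the boundary case $s=2\sigma^2$ of Corollary 5.2 also remain open.

## Appendix A: Proof of the Rayleigh Fading Lemma

Here $\Sigma$ is the real form of $\frac{\sigma^2}2(\mathbf H^\dagger\mathbf H)^{-1}$. By unitary invariance we may take $y$ along the last complex coordinate.

Write $\mathbf H^\dagger\mathbf H=R^\dagger R$ with $R$ upper triangular and with positive diagonal. The entries of $R$ are independent, and $G=R_{tt}^2$ is a gamma variable of shape $r-t+1$ [15]. The last diagonal entry of $(\mathbf H^\dagger\mathbf H)^{-1}$ is $1/G$, and every diagonal entry has this law.

Since $\Pr\{G<x\}\le x$, bounding the norm by the trace gives $\Pr\{\|\Sigma\|>x\}=O(1/x)$. The moments of $\|\Sigma^{-1}\|=2\|\mathbf H\|^2/\sigma^2$ are finite.

Let $R'$ be the leading $(t-1)\times(t-1)$ block of $R$. With probability at least $\frac12$, independently of $G$, both $R'^{-1}$ and the entries above $R_{tt}$ are bounded by a fixed constant. If also $G\ge1$, then $\|\Sigma\|\le K$ for a fixed $K$. With $c=\sqrt2\,\pi\sigma\|y\|$ we get

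$$\tfrac12E\{e^{-c^2/G}1_{\{G\ge1\}}\}\le\Psi_K(y)\le\Psi(y)=E\,e^{-c^2/G}.$$

The density of $G$ is proportional to $g^{r-t}e^{-g}$, and $g+c^2/g$ has its minimum $2c$ at $g=c$. By Laplace's method both ends equal $e^{-(2+o(1))c}$. ∎

## Appendix B: Proof of the Laplace Smoothing Lemma

First let $N=1$ and $Y=Z+U$. Normalize $EG(Y)=1$ and put $\Delta=E|G(Y)-1|$. Define

$$C_1=E\{(|Z|+2)^2e^{3(|Z|+2)}\},\qquad C_0=16\pi^2C_1 .$$

Then $\ell^2=4C_1/\eta\ge1$.

Let $r(z,y)$ be the conditional density of $Y$ given $Z=z$, divided by the density of $Y$. The logarithm of the Laplace density is $1/\ell$-Lipschitz, so

$$E\,e^{-|z-Z|/\ell}\le\frac1{r(z,y)}\le E\,e^{|z-Z|/\ell}.$$

Since $Ee^{|Z|}\le e^2$, Jensen's inequality gives $|\ln r(z,y)|\le\omega(z)$, where $\omega(z)=(|z|+2)/\ell$.

Put $m(z)=E\{G(Y)\mid Z=z\}=E\{r(z,Y)G(Y)\}$. Then $Em(Z)=1$ and $m\ge e^{-\omega}$. Also

$$|m(z)-1|=\big|E\{(r(z,Y)-1)(G(Y)-1)\}\big|\le(e^{\omega(z)}-1)\Delta.$$

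Using $\ln m\ge1-1/m=(m-1)-(m-1)^2/m$, we obtain

$$E\ln m(Z)\ge-\Delta^2E\{\omega^2e^{3\omega}\}\ge-\frac{C_1\Delta^2}{\ell^2}=-\frac{\eta\Delta^2}4.\tag{B.1}$$

On the other side, the Cauchy–Schwarz inequality gives

$$\Delta^2\le E(\sqrt G-1)^2\,E(\sqrt G+1)^2=4\big(1-(E\sqrt G)^2\big).$$

Since $\frac12\le\beta<1$, Hölder's inequality gives

$$EG^\beta\le(E\sqrt G)^{2(1-\beta)}\le e^{-(1-\beta)\Delta^2/4}.$$

As $(1-\beta)/\beta=\eta$, this says $\frac1\beta\ln EG^\beta\le-\eta\Delta^2/4$. Together with (B.1), it proves the case $N=1$.

For general $N$ use induction. Let primes denote the last $N-1$ coordinates, and put

$$A(y_1,z')=E\,G(y_1,z'+U').$$

By the case $N=1$, the right side of the lemma is at least $\frac1\beta E_{Z'}\ln E_{Y_1}A^\beta$. The geometric mean $X\mapsto\exp(E\ln X)$ is concave, so this is at least

$$\frac1\beta\ln E_{Y_1}\exp\big(\beta E_{Z'}\ln A(Y_1,Z')\big).$$

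By the induction hypothesis, the exponential is at least $E_{Y'}G(Y_1,Y')^\beta$. ∎

## Appendix C: Proof of the Decodable Lattices Lemma

Let $\mathcal V$ be the Voronoi cell. Its translates tile the space, so

$$E\{e^{\iota_L(Z)}1_{\{Z\in\mathcal V\}}\}=1.$$

By Markov's inequality, $\Pr\{Z\in\mathcal V,\ \iota_L(Z)>\ln(2/p)\}\le p/2$. Hence $\Pr\{\iota_L(Z)\le\ln(2/p)\}\ge p/2$.

Differentiation gives $\nabla\iota_L(Z)=Z-E\{Z\mid Z\bmod L\}$. By the Gaussian Poincaré inequality,

$$\operatorname{Var}\iota_L(Z)\le E\|\nabla\iota_L(Z)\|^2\le N.$$

Chebyshev's inequality now gives $E\iota_L(Z)-\ln(2/p)\le\sqrt{2N/p}$. ∎

## Appendix D: Proof of the Fading Average Lemma

Fix a block $i$. Give each other block a weight $f_j$ that is either a fixed Gaussian or $\chi$, and put

$$M(S)=\sum_{y\in\Lambda^*}g_S(y_i)\prod_{j\ne i}f_j(y_j).$$

In the positive semidefinite order,

$$M(S)\text{ is nonincreasing},\qquad \det(S)^{1/2}M(S)\text{ is nondecreasing}.\tag{D.1}$$

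The first statement is clear. When the other weights are Gaussian, Poisson summation writes $\det(S)^{1/2}M(S)$ as a positive combination of terms $e^{-x_i^TS^{-1}x_i/2}$, which gives the second. Both statements pass to mixtures such as $\chi$. All sums are finite, since by (D.1) replacing $g_b$ by $\chi$ in one block multiplies the sum by at most $3/2$.

By (D.1),

$$|\ln M(S)-\ln M(I)|\le\tfrac k2\big(|\ln\|S\||+|\ln\|S^{-1}\||\big).$$

The variance bound follows from the Efron–Stein inequality.

For the second claim put $R=M(S)/M(bI)$. Let $m_2$ be the mean of $\|y_i\|^2$ under the probability on $\Lambda^*$ proportional to the terms of $M(bI)$. It is finite because $M(bI/2)$ is finite. Jensen's inequality gives

$$\ln R\ge2\pi^2(b-\|S\|)m_2.\tag{D.2}$$

There are three cases.

- If $\|S\|\le b$, then (D.1) gives $1\le R\le1/(2\rho)$. So $\ln R\ge(R-1)/R\ge2\rho(R-1)$. Averaging this bound with (D.2) gives
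$$\ln R\ge\pi^2(b-2\|S\|)m_2+\rho(R-1).$$
- If $b<\|S\|\le\tau$, then (D.2) gives $\ln R\ge-2\pi^2\|S\|m_2$.
- If $\|S\|>\tau$, then (D.1) gives $R\ge M(\|S\|I)/M(bI)\ge(b/\|S\|)^{k/2}$.

Take expectations. By (4.1), the terms containing $m_2$ have a nonnegative sum. Therefore

$$E\ln R+\zeta\ge E\{\rho(R-1)\}\ge\ln E\{1-\rho+\rho R\}.$$

This says that replacing the random weight $g_{S_i}$ by $\chi$ raises the expected value of $\Theta$ by at most $\zeta$. Applying it for $i=1,\dots,n$ in turn proves the lemma. ∎
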